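# Approximation ratios of the Kanzow–Schwartz relaxation for mathematical programs with switching constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching-constrained program can have exponentially many strongly stationary points, so stationarity says little about the objective value which a relaxation method attains. We determine how far this value can be from the global minimum for the Kanzow–Schwartz scheme, as adapted by Kanzow, Mehlitz, and Steck. Consider $q$ switching pairs of variables and a strongly convex objective with condition number $\kappa$. The worst-case approximation ratio of the warm-started method, over all parameter sequences and all descent solvers, is $q^{\theta+o(1)}$ with $\theta=(\kappa-1)/(\kappa-1+2\sqrt\kappa)$. Along continuous paths of KKT points which revoke no switching decision, there is a sharp transition: if $(\kappa-1)\log\log q\to2\pi\lambda$, the worst ratio tends to $(1-\lambda)^{-2}$ for $\lambda<1$ and to infinity otherwise. For arbitrary continuous paths, we locate the transition up to a factor $\sqrt3$. A rescaling of the constraints removes the dependence on $q$.

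**Keywords:** Approximation ratio, Relaxation methods, Switching constraints, Worst-case analysis.

**MSC:** 65K05, 90C26, 90C33.

## 1 Introduction

We study *mathematical programs with switching constraints* (MPSCs) of the form

$$
\begin{aligned} f(u,v)&\to\min\\ u_lv_l&=0,\qquad l\in\mathcal Q:=\{1,\dots,q\},\end{aligned}\tag{MPSC}
$$

where $f\colon\mathbb R^q\times\mathbb R^q\to\mathbb R$ is strongly convex and has a Lipschitz continuous gradient. Such programs arise when switching control problems are discretized, see [4] and [10, Section 5.2.2]. Their stationarity theory was developed in [14].

Kanzow, Mehlitz, and Steck [10] treat MPSCs with the relaxation from [11]. They replace each switching constraint by a smooth description of $\min\{|u_l|,|v_l|\}\le t$ and prove that limits of Karush–Kuhn–Tucker (KKT) points as $t\downarrow0$ are M-stationary. Their experiments, however, rank the algorithms by the computed *function values*, and stationarity does not control these. For example, take $f(u,v)=\sum_l[(u_l-1)^2+(v_l-\delta)^2]$ with $\delta\in(0,1)$. Each of the $2^q$ branches of the feasible set carries a strongly stationary strict local minimizer, and the values differ by factors up to $\delta^{-2}$. We therefore ask whether driving $t$ to zero guarantees anything about the value of the limit.

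Earlier analyses of relaxation schemes concern the stationarity of limits [9, 11, 18], inexact solves [12], and the local correspondence of stationary points and their indices [13]. Solution quality has been compared numerically, see [9, 10, 16]. Global guarantees exist for continuation by smoothing of the objective [8, 15], but they do not apply to relaxed constraints. We know of no earlier approximation ratio for the schemes of [10, 11].

We measure function values from the unconstrained minimum of $f$ and compare them with the global minimum of (MPSC). We show that the ratio is $O(q^\theta)$ for an explicit $\theta<1$ depending only on the condition number $\kappa$, and that this exponent is exact for every $\kappa>1$. Continuous paths of KKT points behave much better when $\kappa$ is close to one. Their ratio is governed by $(\kappa-1)\log\log q$, and for fixed $\kappa$ their exponent is positive but exponentially small in $1/(\kappa-1)$. The cause is a maximal inequality of Rademacher–Menshov type, applied over the $\log q$ relevant scales of $t$. A related logarithm is known from the worst-case analysis of the SOR iteration [17].

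Section 2 collects notation and tools. Section 3 determines the exponent for descent solvers, and Section 4 treats continuous paths. In Section 5, we discuss a weighted scheme whose ratio is independent of $q$. Section 6 states what remains open.

## 2 Notation and preliminaries

### 2.1 Basic notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $s_+:=\max\{s,0\}$, componentwise for vectors. Let $x=(u,v)\in\mathbb R^{2q}$. For $l\in\mathcal Q$, the indices $l$ and $l+q$ form a *pair*, and $j'$ denotes the partner of an index $j$. We put

$$\sigma_l(x):=\min\{|u_l|,|v_l|\},\qquad X(t):=\{x\mid \|\sigma(x)\|_\infty\le t\}.$$

Then $X:=X(0)$ is the feasible set of (MPSC), and $\|\sigma(x)\|=\operatorname{dist}(x,X)$. A projection of $x$ onto $X(t)$ is obtained by clipping, in each pair, an entry of least modulus to $[-t,t]$.

For $\kappa>1$, we use the abbreviations

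$$\gamma:=\frac{\kappa-1}{2\sqrt\kappa},\qquad\theta:=\frac{\gamma}{1+\gamma},\qquad\eta:=\frac{\kappa-1}{\kappa+1},\qquad\varepsilon:=\frac{\kappa-1}{2}.$$

### 2.2 Strongly convex functions

**Assumption 2.1.** For some $m>0$, the function $f$ is $m$-strongly convex and $\nabla f$ is Lipschitz continuous with constant $L=\kappa m$. The unconstrained minimizer $a$ of $f$ satisfies $f(a)=0$ and $d:=\|\sigma(a)\|>0$.

This assumption is in force throughout. The minimal value of (MPSC) is denoted by $f_{\min}$, so that $md^2/2\le f_{\min}\le Ld^2/2$. The next inequality is standard, see [19, Theorem 4].

**Lemma 2.2.** For all $x,y$ and $\Delta:=\nabla f(x)-\nabla f(y)$, we have

$$f(x)\ge f(y)+\nabla f(y)\cdot(x-y)+\frac{\|\Delta\|^2}{2L}+\frac{L}{2(\kappa-1)}\Big\|x-y-\frac{\Delta}{L}\Big\|^2 .$$

Set $r(x):=\sqrt{2f(x)/L}$. Lemma 2.2 with $y=a$ gives the first of the estimates

$$\|\nabla f(x)\|\le Lr(x),\qquad|r(x)-r(y)|\le\|x-y\|,\qquad\frac{f(x)}{f_{\min}}\le\kappa\,\frac{r(x)^2}{d^2}.\tag{1}$$

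The second follows from the first, and the third from $f_{\min}\ge md^2/2$. Neither $r$ nor $f/f_{\min}$ changes if $f$ is multiplied by a positive number.

### 2.3 The relaxed problem

Let $\varphi(b,c):=bc$ if $b+c\ge0$, and $\varphi(b,c):=-(b^2+c^2)/2$ otherwise. For $t>0$, the surrogate problem of [10] is

$$\begin{aligned}f(x)&\to\min\\ \varphi(\pm u_l-t,\pm v_l-t)&\le0,\qquad l\in\mathcal Q,\end{aligned}\tag{P(t)}$$

with all four choices of signs. Its feasible set is $X(t)$. The gradient of an active constraint vanishes if $|u_l|=|v_l|=t$, and it is a positive multiple of the signed unit vector $\operatorname{sgn}(x_j)e_j$ if $|x_j|=t<|x_{j'}|$, see [10, Lemma 3.2]. This yields the following characterization.

**Lemma 2.3.** A point $x\in X(t)$ is a KKT point of (P($t$)) if and only if $g:=\nabla f(x)$ satisfies

$$\forall j\colon\quad g_j\ne0\ \Longrightarrow\ x_j=-t\operatorname{sgn}g_j\ \text{ and }\ |x_{j'}|>t.$$

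### 2.4 A maximal inequality

We need a variant of the Rademacher–Menshov inequality, see [3] for the classical form. The constant $1/\pi$ is familiar from triangular truncation [1], and the proof uses the frequency splitting of [2].

**Lemma 2.4.** Let $K\ge1$ and $0=\alpha_0\le\dots\le\alpha_K$. Let vectors $w^0=0,w^1,\dots,w^K$ satisfy $\|w^k-w^i\|^2\le\alpha_k-\alpha_i$ for $i\le k$. Then

$$\sum_j\max_k|w^k_j|^2\le C_K^2\,\alpha_K,\qquad C_K:=\frac{\log K}{\pi}+17.$$

*Proof.* We may assume $\alpha_K=1$. Let $W$ be the piecewise linear interpolant with $W(\alpha_k)=w^k$. The nodes divide the set $\{0\le\alpha\le\beta\le1\}$ into rectangles and triangles. On each of them, $\|W(\beta)-W(\alpha)\|^2-(\beta-\alpha)$ is convex and nonpositive at the vertices. Hence, it is nonpositive everywhere.

Extend $W$ by $0$ for $\alpha\le0$ and by $(2-\alpha)_+W(1)$ for $\alpha\ge1$. For $h\in(0,1]$, the quantity $\|W(\alpha+h)-W(\alpha)\|^2$ is at most $h$ on $[-h,1-h]$, at most $4h$ on $[1-h,1]$, at most $h^2$ on $[1,2]$, and zero elsewhere. Its integral $\Delta(h)$ is therefore at most $h+5h^2$. For all $h$, we have $\Delta(h)\le4\int\|W\|^2\le8$.

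The average $U(\alpha):=K\int_0^{1/K}W(\alpha+s)\,ds$ satisfies $\|U-W\|^2\le4/K$ pointwise, as well as

$$\int\|U\|^2\le2,\qquad\int\|U'\|^2=K^2\Delta(1/K)\le6K,\qquad\int\|U(\cdot+h)-U\|^2\le\min\{\Delta(h),6Kh^2\}.$$

Put $P(\xi):=1+|\xi|+\xi^2/K$. Using the unitary Fourier transform and $\int_0^\infty|e^{\mathrm i\xi h}-1|^2h^{-2}dh=\pi|\xi|$, we get

$$\int P\|\hat U\|^2\le2+\frac{6+(\log K+5)+8}{\pi}+6\le\frac{\log K}\pi+15 .$$

Fourier inversion and the Cauchy–Schwarz inequality give

$$\max|U_j|^2\le\frac1{2\pi}\int\frac{d\xi}{P}\int P|\hat U_j|^2\le\frac{\log K+2}{\pi}\int P|\hat U_j|^2.$$

Thus, $\sum_j\max|U_j|^2\le(C_K-2)^2$. Since $\sum_{k=1}^K\|w^k-U(\alpha_k)\|^2\le4$, the claim follows. ∎

## 3 The relaxation method and its approximation properties

### 3.1 On the relaxation method

We start the method at $a$ and initialize each surrogate problem with a projection of the previous iterate. The solver only has to return a KKT point which is no worse than its initial guess.

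**Definition 3.1.** A *descent run* consists of parameters $t_0>t_1>\dots$ tending to zero and KKT points $x^k$ of (P($t_k$)) such that $x^0=a$ and

$$f(x^{k+1})\le f(p^k)\quad\text{for some projection $p^k$ of $x^k$ onto }X(t_{k+1}).$$

Its *ratio* is $\limsup_kf(x^k)/f_{\min}$. The supremum of the ratios over all $f$ satisfying Assumption 2.1 and all descent runs is denoted by $R(q,\kappa)$.

Accumulation points of a descent run are M-stationary by [10, Theorem 3.6].

### 3.2 An upper bound

**Lemma 3.2.** Let $g:=\nabla f(x)$ and $w:=\min_{c\ge0}\|x-a-cg\|$. Then $w\|g\|\le2\gamma f(x)$. Moreover, for all $\delta\ge0$,

$$\|y\|\le\delta w\ \Longrightarrow\ r(x+y)\le e^{\gamma\delta}r(x).$$

*Proof.* We may assume $L=1$ and $x\ne a$. Since $g\cdot(x-a)>0$, the vector $x-a$ is the sum of a multiple $(1+c)g$ and a vector of norm $w$ orthogonal to $g$. Put $\omega:=w/\|g\|$ and $h:=(c^2+\omega^2)/(\kappa-1)$. Lemma 2.2, applied to $x$ and $a$ in both orders, shows

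$$(1+h)\|g\|^2\le2f(x)\le\big(2(1+c)-(1+h)\big)\|g\|^2.\tag2$$

Hence, $c\ge h$, and so $\omega^2\le h(\kappa-1-h)$. The nonnegative numbers $\kappa h$ and $\kappa-1-h$ sum to $(\kappa-1)(1+h)$. The inequality of arithmetic and geometric means thus gives $\omega\le\gamma(1+h)$. Together with (2), this proves the first assertion.

Let $F(\delta):=\zeta^2+h$ with $\zeta:=1+\delta\omega\ge1$, so that $F'/(2F)=\omega\zeta/(\zeta^2+h)$. If $h\le\zeta$, then $(\zeta-1)(\zeta-h)\ge0$, and the quotient is at most $\omega/(1+h)\le\gamma$. Otherwise, $h>1$, and the quotient is at most

$$\frac{\omega}{2\sqrt h}\le\frac12\sqrt{\kappa-1-h}\le\gamma,$$

because $4\gamma^2=\kappa-2+1/\kappa$. Consequently, $F(\delta)\le e^{2\gamma\delta}F(0)$. The descent lemma and (2) now yield

$$2f(x+y)\le2f(x)+\|g\|^2\big(F(\delta)-F(0)\big)\le2e^{2\gamma\delta}f(x).\qquad∎$$

**Theorem 3.3.** For all $q\ge1$ and $\kappa>1$, we have

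$$R(q,\kappa)\le\kappa\Big(1+\frac{q^{\theta/2}-1}{\theta}\Big)^2 .\tag3$$

*Proof.* Let $x$ be a KKT point of (P($t$)), and let $p$ be a projection of $x$ onto $X(\rho t)$ with $\rho\in(0,1]$. Take $g$ and $w$ as in Lemma 3.2. By Lemma 2.3, $|x_j|\le|x_j-cg_j|$ holds for all $j$ and $c\ge0$. Therefore,

$$\|\sigma(x)\|\le\inf_{c\ge0}\operatorname{dist}(x-cg,X)\le d+w.\tag4$$

Since $\sigma_l(x)\le t$, we have $(\sigma_l(x)-\rho t)_+\le(1-\rho)\sigma_l(x)$. Thus, $p-x$ is the sum of two vectors with norms at most $(1-\rho)w$ and $(1-\rho)d$. Lemma 3.2 and (1) give $r(p)\le e^{\gamma(1-\rho)}r(x)+(1-\rho)d$. From $1+\gamma(1-\rho)\le e^{\gamma(1-\rho)}\le\rho^{-\gamma}$, we infer

$$r(p)+d/\gamma\le\rho^{-\gamma}\big(r(x)+d/\gamma\big).\tag5$$

Now fix a descent run. It stays at $a$ as long as $t_k\ge\|\sigma(a)\|_\infty$, so we may assume $t_0=\|\sigma(a)\|_\infty\le d$. For $t\in(t_{k+1},t_k]$, let $\psi(t)$ be the value of $r$ at the projection of $x^k$ onto $X(t)$ which selects the same entries as $p^k$. Induction with (5) shows

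$$\psi(t)\le\frac d\gamma\big((t_0/t)^\gamma-1\big).$$

By (1) and the descent property, $\psi(t)+\sqrt q\,t$ does not increase as $t$ decreases. Hence,

$$\limsup_kr(x^k)\le\frac d\gamma\big((t_0/t)^\gamma-1\big)+\sqrt q\,t\qquad\text{for all }t\in(0,t_0].\tag6$$

Choose $t:=t_0q^{-(1-\theta)/2}$. Since $\gamma(1-\theta)=\theta$ and $1+1/\gamma=1/\theta$, the right-hand side is at most $d\,(1+(q^{\theta/2}-1)/\theta)$. The claim follows from (1). ∎

### 3.3 Sharpness of the exponent

Our lower bounds use the following quadratic functions.

**Lemma 3.4.** Let $a=(A,B)\notin X$, let $E\in\mathbb R^{q\times q}$ satisfy $\|E\|\le\gamma$, and set

$$f(x):=\tfrac12(x-a)\cdot M^{-1}(x-a),\qquad M:=\begin{pmatrix}I&-E^\top\\-E&(1+2\gamma^2)I\end{pmatrix}.$$

Then Assumption 2.1 holds with $m=1-\eta$ and $L=1+\eta$. For each $\mu\in\mathbb R^q$, the function $f$ has the gradient $(-\mu,0)$ and the value $\|\mu\|^2/2$ at $(A-\mu,B+E\mu)$.

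*Proof.* The square of $M-(1+\gamma^2)I$ is block diagonal with blocks $\gamma^4I+E^\top E$ and $\gamma^4I+EE^\top$. So the spectrum of $M$ lies between the numbers $1+\gamma^2\mp\gamma\sqrt{1+\gamma^2}=1/(1\pm\eta)$. Finally, $M(-\mu,0)=(-\mu,E\mu)$. ∎

The condition $a\notin X$ only serves to ensure $d>0$.

**Theorem 3.5.** For every $\kappa>1$, we have

$$\lim_{q\to\infty}\frac{\log R(q,\kappa)}{\log q}=\theta=\frac{\kappa-1}{\kappa-1+2\sqrt\kappa}.$$

This remains true if $f$ has to be quadratic and each $x^{k+1}$ has to be reached from $p^k$ along a continuous curve in $X(t_{k+1})$ on which $f$ does not increase.

*Proof.* By Theorem 3.3, only a lower bound is needed. Let $f_A$ be the quadratic function of one pair from Lemma 3.4 with $E=\gamma$ and minimizer $(A,0)$. This minimizer is feasible. Nevertheless, for $0<t<\theta A$, the point $y_A(t):=(t,\gamma(A-t))$ is a KKT point, with value $(A-t)^2/2$.

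Fix $\beta>1/\theta$, $\rho\in(0,1)$, and $\Gamma$ such that

$$\rho^{-2}<\Gamma<\Gamma_*:=\Big(\frac{\beta-\rho}{\rho(\beta-1)}\Big)^2.$$

Put $c_0:=(1-\eta)\gamma^2/2$. Choose $n$ with $\Gamma+1/n\le\Gamma_*$ and $c_0n(1-\rho)^2\ge\beta^2$. For $k\ge1$, set $t_k:=\rho^k$ and $n_k:=\lceil n\Gamma^k\rceil$, so that $n_{k+1}\le\Gamma_*n_k$. Choose $t_0>\rho$ with $c_0(t_0-\rho)^2\ge\beta^2n_1$.

Given $K\ge1$, let $f$ be the sum of the following functions of separate pairs:

- for $k=1,\dots,K$, a *block* of $n_k$ copies of $f_{\beta\rho^k}$;
- a *seed*, given by Lemma 3.4 with $E=\gamma$ and minimizer $(t_0,2t_0)$;
- a *spare pair* with objective $(u^2+v^2)/2$.

Then Assumption 2.1 holds and $f_{\min}\le t_0^2/2$. For $k\ge1$, define $x^k$ as follows. The seed is at $(t_k,2t_0+\gamma(t_0-t_k))$, the pairs of block $i=\min\{k,K\}$ are at $y_{\beta\rho^i}(t_k)$, and all other pairs are at their minimizers. These are KKT points by Lemma 2.3.

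We first connect $p^k$ with $x^{k+1}$ inside $\{x\in X(t_{k+1})\mid f(x)\le f(p^k)\}$. The projection clips only $u$-entries. Move the partners of these entries linearly to their optimal values. By strong convexity, this lowers $f$ by at least $c_0(t_k-t_{k+1})^2$ per clipped pair. If $k\ge K$, we have arrived at $x^{k+1}$.

Let $1\le k<K$, and denote the level reached so far by $F_k$. Then $F_k\le f(p^k)-\beta^2\rho^{2k}$. Block $k$ now costs $n_k\rho^{2k}(\beta-\rho)^2/2$, whereas block $k+1$ costs $n_{k+1}\rho^{2k+2}(\beta-1)^2/2$ at $x^{k+1}$. Hence, $f(x^{k+1})\le F_k$.

Return the pairs of block $k$ to their minimizers, and then bring those of block $k+1$ to their new positions. Do so one pair at a time, along two segments through the origin of the pair. These segments are feasible. Between two moves, we have $f\le F_k$. By convexity, the moving pair never costs more than $\beta^2\rho^{2k}$. Thus, $f\le f(p^k)$ holds throughout. For $k=0$, the gain of at least $\beta^2n_1$ in the seed pays for moving block $1$ in the same way.

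Let $\xi\colon[0,1]\to X(t_{k+1})$ be the resulting curve. Place the spare pair at $(z(s),0)$, where $z(s)\ge0$ and

$$z(s)^2/2=\max_{s'\ge s}f(\xi(s'))-f(\xi(s)).$$

Then $z(0)=z(1)=0$, and $f$ does not increase along the modified curve.

The instance has $O(\Gamma^K)$ pairs, and $\lim_kf(x^k)\ge(\Gamma\rho^2)^K/2$. Adding further spare pairs covers all large $q$. Since $t_0$ is independent of $K$, we obtain

$$\liminf_{q\to\infty}\frac{\log R(q,\kappa)}{\log q}\ge1+\frac{2\log\rho}{\log\Gamma}.$$

Letting $\Gamma\uparrow\Gamma_*$ and then $\rho\uparrow1$, the right-hand side tends to $1/\beta$. It remains to let $\beta\downarrow1/\theta$. ∎

## 4 Continuous paths of KKT points

The solver in Theorem 3.5 changes branches in an unfavorable way. We now study the idealized method which tracks a KKT point as $t$ decreases.

**Definition 4.1.** A *KKT path* is a continuous map $x\colon[0,t_0]\to\mathbb R^{2q}$ with $x(t_0)=a$ such that $x(t)$ is a KKT point of (P($t$)) for all $t\in(0,t_0]$. It is *irrevocable* if $\partial_jf(x(s))\ne0$ implies $|x_j(t)|\le t$ for all $t\le s$.

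The supremum of $f(x(0))/f_{\min}$ over all $f$ satisfying Assumption 2.1 and all KKT paths is denoted by $R_{\rm path}(q,\kappa)$. The supremum over irrevocable paths is $R_{\rm irr}(q,\kappa)$.

On an irrevocable path, a variable whose bound has carried a nonzero multiplier obeys this bound from then on. Clearly, $R_{\rm irr}\le R_{\rm path}$, and both quantities are nondecreasing in $\kappa$.

### 4.1 Upper bounds

In this subsection, we scale $f$ such that $1/m+1/L=2$. Then $L=1/(1-\eta)\ge1$ and $\eta L=\varepsilon$. Adding the inequalities of Lemma 2.2 for both orders of $x,y$ gives

$$(m+L)\,\Delta\cdot(x-y)\ge mL\|x-y\|^2+\|\Delta\|^2,$$

which is equivalent to $\|x-y-\Delta\|\le\eta\|\Delta\|$. For a fixed KKT path, we write

$$g(t):=\nabla f(x(t)),\qquad z(t):=x(t)-g(t),\qquad V(t):=f(x(t)),\qquad r(t):=r(x(t)).$$

Let $N(t)\le q$ be the number of nonzero entries of $g(t)$. The above inequality and Lemma 2.3 yield

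$$\|z(t)-z(s)\|\le\eta\|g(t)-g(s)\|,\qquad|z_j(t)|=|x_j(t)|+|g_j(t)|.\tag7$$

The set of all $t>\|\sigma(a)\|_\infty$ with $x(t)=a$ is relatively closed. It is also relatively open, since $\|\sigma(x(t))\|_\infty<t$ forces $g(t)=0$. Thus, we may again assume $t_0=\|\sigma(a)\|_\infty\le d$.

**Lemma 4.2.** Every KKT path is Lipschitz continuous and satisfies, almost everywhere,

$$V'=-\|g\|_1,\qquad\|g'\|_1\le LN,\qquad\|z'\|\le\varepsilon\sqrt N,\qquad0\le-r'\le\sqrt N.$$

Moreover, the bound (3) holds for $R_{\rm path}(q,\kappa)$.

*Proof.* For a sign vector $\varsigma\in\{-1,0,1\}^{2q}$, consider the minimizer of $f$ subject to $x_j=\varsigma_jt$ for all $j$ with $\varsigma_j\ne0$. Its increments in $t$ satisfy

$$m\|\Delta x\|^2\le\Delta g\cdot\Delta x\le L\|\Delta x\|\sqrt{2q}\,|\Delta t|,$$

so it is Lipschitz continuous. By Lemma 2.3, the path is a continuous selection of these finitely many maps. A continuous selection of finitely many Lipschitz maps on an interval is Lipschitz continuous, see [7].

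Where $g_j\ne0$, we have $x_j'=-\operatorname{sgn}g_j$, which gives the formula for $V'$. Almost everywhere on $\{g_j=0\}$, we have $g_j'=0$. Hence,

$$\|g'\|\le\sqrt N+\|z'\|\le\sqrt N+\eta\|g'\|.$$

This means $\|g'\|\le L\sqrt N$ and implies the bounds for $\|g'\|_1$ and $\|z'\|$. Where $r>0$, (1) yields

$$-r'=\frac{\|g\|_1}{Lr}\le\frac{\sqrt N\|g\|}{Lr}\le\sqrt N,$$

and $r'=0$ holds almost everywhere else.

By (4), we have $t\sqrt N\le\|\sigma(x(t))\|\le d+w$, and Lemma 3.2 gives $w\|g\|\le\gamma Lr^2$. Thus, $-tr'\le d+\gamma r$. Integration shows that $r(0)$ is bounded by the right-hand side of (6), and (3) follows as before. ∎

The next lemma shows that the value grows only by a bounded factor while $t$ is halved exponentially many times in $1/(\kappa-1)$.

**Lemma 4.3.** Let $K\in\mathbb N$ and $\Lambda:=\varepsilon(C_K+2)$. Assume one of the following:

(a) the path is irrevocable, $\Lambda<1$, and $\tilde\Lambda:=\Lambda$;

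(b) $\Lambda<1/\sqrt3$ and $\tilde\Lambda:=\Lambda/\sqrt{1-2\Lambda^2}$.

Then $\tilde\Lambda<1$, and each interval $J=[t_-,t_+]\subset(0,t_0]$ with $t_+\le2^Kt_-$ satisfies

$$r(t_-)\le\frac{r(t_+)+d}{1-\tilde\Lambda}.$$

*Proof.* For $I=[t,s]\subset J$, define

$$\nu(I):=\int_I\tau N(\tau)\,d\tau,\qquad Z_j(I):=\max_{\tau\in I}|z_j(\tau)-z_j(s)|,\qquad\Omega(I):=\sup\sum_i\|g(s_i)-g(s_{i+1})\|^2,$$

where the supremum runs over all finite partitions of $I$. The function $\Omega$ is finite and superadditive.

*Step 1: oscillation of $z$.* Put $s_k:=\max\{t,2^{-k}s\}$ for $k=0,\dots,K$. By (7), Lemma 2.4 applies to $w^k:=z(s_k)-z(s)$ and $\alpha_k:=\eta^2\Omega([s_k,s])$. On $I_k:=[s_{k+1},s_k]$, Lemma 4.2 gives

$$\sum_j\Big(\int_{I_k}|z_j'|\Big)^2\le\int_{I_k}\frac{d\tau}\tau\int_{I_k}\tau\|z'\|^2\,d\tau\le\varepsilon^2\nu(I_k).$$

Combining both estimates, we find

$$\|Z(I)\|\le\eta C_K\sqrt{\Omega(I)}+\varepsilon\sqrt{\nu(I)}.\tag8$$

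*Step 2: activation times.* Let $\tau_l$ be the supremum of all $t\in J$ with $(g_l(t),g_{l'}(t))\ne0$, and let $\tau_l:=0$ if there is no such $t$. Put $T:=(\sum_l\tau_l^2)^{1/2}$. Since $N(t)\le|\{l\mid\tau_l\ge t\}|$ on $J$, we have

$$\nu(J)\le T^2/2,\qquad t_+\sqrt{N(t_+)}\le T.$$

If $\tau_l>0$, continuity and (7) show

$$\tau_l=\sigma_l(x(\tau_l))\le\sigma_l(z(\tau_l))\le\sigma_l(z(t_+))+\max\{Z_l(J),Z_{l'}(J)\}.$$

Moreover, $\|z(t_+)-a\|\le\eta\|g(t_+)\|\le\varepsilon r(t_+)$. Therefore,

$$T\le d+\varepsilon r(t_+)+\|Z(J)\|.\tag9$$

*Step 3: growth of the value.* Integration by parts and Lemma 4.2 yield

$$V(t_-)-V(t_+)=\int_J\|g\|_1\le t_+\|g(t_+)\|_1+L\nu(J)\le Lr(t_+)T+LT^2/2.$$

Since $V=Lr^2/2$, this says $r(t_-)\le r(t_+)+T$. Put

$$S:=\max\{r(t_-),T\},\qquad D:=\max\{S,\sqrt{\Omega(J)}/L\}.$$

Both $r(t_+)$ and $\sqrt{\nu(J)}$ are at most $D$. Hence, (8) and (9) give

$$S\le r(t_+)+T\le r(t_+)+d+\Lambda D.\tag{10}$$

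*Step 4: variation of $g$.* For $I=[t,s]\subset J$ and $\varsigma_j:=\operatorname{sgn}x_j(s)$, Lemmas 2.2 and 2.3 imply

$$\|g(t)-g(s)\|^2\le2L\big(V(t)-V(s)+\Xi\big),\qquad\Xi:=\sum_j|g_j(s)|\big(\varsigma_jx_j(t)-s\big).\tag{11}$$

In case (a), we have $\Xi\le0$. Summation over partitions gives $\Omega(J)\le L^2r(t_-)^2$, so $D=S$.

In case (b), consider a positive summand of $\Xi$. Then $g_j(s)\neq0$ and $|x_j(t)|>t$, so $g_j(t)=0$. Let $\tau$ be the largest zero of $g_j$ in $I$. By continuity, $\varsigma_jz_j(\tau)=\tau\le s$, whereas $\varsigma_jz_j(s)=s+|g_j(s)|$. This shows $|g_j(s)|\le Z_j(I)$. Furthermore,

$$\varsigma_jx_j(t)-s=\varsigma_j\big(z_j(t)-z_j(s)\big)+|g_j(s)|.$$

Together with (7) and (8), we obtain

$$\Xi\le\big(\|Z(I)\|+\|z(t)-z(s)\|\big)^2\le\Big(\eta(C_K+1)\sqrt{\Omega(I)}+\varepsilon\sqrt{\nu(I)}\Big)^2.$$

By Minkowski's inequality, the sum of the right-hand sides over a partition of $J$ is at most $\Lambda^2D^2$. Thus, (11) gives $\Omega(J)\le L^2S^2+2L\Lambda^2D^2$. Since $L\ge1$, we conclude $D^2\le S^2+2\Lambda^2D^2$.

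In both cases, $\Lambda D\le\tilde\Lambda S$ holds, and (10) proves the claim. ∎

For $q\ge2$, apply Lemma 4.3 to $n:=\lceil K^{-1}\log_2q\rceil$ consecutive intervals with $t_+=2^Kt_-$, starting from $t_0$. The remaining interval has length at most $d/q$, and there we use $-r'\le\sqrt q$. By (1), every path covered by the lemma satisfies

$$\frac{f(x(0))}{f_{\min}}\le\kappa\Big(n(1-\tilde\Lambda)^{-n}+q^{-1/2}\Big)^2.\tag{12}$$

### 4.2 Lower bounds

In the following construction, the multipliers of earlier blocks push the $v$-entries of later, larger blocks out of $[-t,t]$. The method then has to drive the associated $u$-entries to zero.

**Lemma 4.4.** Let $q\ge4^{K+1}$, $\rho\in[1/2,1)$, and $b_k:=(2\rho)^k$ for $k=1,\dots,K$. Let $H\in\mathbb R^{K\times K}$ satisfy $\|(b_kH_{ki}/b_i)_{k,i}\|\le\gamma$. Suppose that $c\in\mathbb R^K\setminus\{0\}$ is nonnegative and

$$c_k+\sum_{i=1}^KH_{ki}(1-\rho^{k-i}\xi)_+\ge\xi\qquad\text{for all $k$ and all }\xi\in[0,1].\tag{13}$$

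Then

$$R_{\rm irr}(q,\kappa)\ge\frac{\sum_kb_k^2}{(1+\eta)\sum_kc_k^2b_k^2}.$$

This bound is realized, up to an arbitrarily small error, by quadratic problems whose KKT path is unique and consists of strict local minimizers. For $t>0$, LICQ holds for (P($t$)) along this path.

*Proof.* Choose disjoint sets $\mathcal Q_k\subset\mathcal Q$ with $4^k$ elements. Let $e^k$ be $2^{-k}$ times the indicator vector of $\mathcal Q_k$, so that these vectors are orthonormal. For $\delta>0$, apply Lemma 3.4 with

$$A:=\sum_kb_ke^k,\qquad B:=\sum_k(c_k+\delta)b_ke^k,\qquad E:=\sum_{k,i}\frac{b_kH_{ki}}{b_i}\,e^k(e^i)^\top,$$

except that $B_l:=1$ for indices outside all blocks. For $t\in[0,1]$, put $\mu_l(t):=(A_l-t)_+$ and $x(t):=(A-\mu(t),B+E\mu(t))$.

If $t>A_l$, then $0\le u_l(t)<t$ and $\mu_l(t)=0$. For $l\in\mathcal Q_k$, we have $A_l=\rho^k$. If $t=\xi\rho^k$ with $\xi\in[0,1]$, then $u_l(t)=t$ and

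$$v_l(t)=\rho^k\Big(c_k+\delta+\sum_iH_{ki}(1-\rho^{k-i}\xi)_+\Big)>t.$$

By Lemma 2.3, $x$ is an irrevocable KKT path. We have $2f(x(0))=\sum_kb_k^2$ and $2f_{\min}\le(1+\eta)\sum_k(c_k+\delta)^2b_k^2$. The bound follows as $\delta\downarrow0$.

Each pair satisfies $|u_l(t)|<t$ or $u_l(t)=t<v_l(t)$, which gives LICQ for $t>0$. It also shows that, near $x(t)$ and for $s$ close to $t$, the set $X(s)$ coincides with the convex set $\{\|u\|_\infty\le s\}$. The unique minimizer of $f$ on that set is $x(s)$. Hence, $x(s)$ is a strict local minimizer and the only KKT point in this neighborhood. Uniqueness of the path follows by connectedness. ∎

**Example 4.5.** Let $\gamma>2$, $\rho:=\gamma/(\gamma+2)$, and $c:=(1,0,\dots,0)$. Let $H_{k,k-1}:=1/(1-\rho)$ be the only nonzero entries of $H$. The norm in Lemma 4.4 is at most $2\rho/(1-\rho)=\gamma$, and (13) holds. We obtain

$$R_{\rm irr}(q,\kappa)\ge\tfrac12(2\rho)^{2K-2}.$$

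For small $\gamma$, many blocks have to act together. We use a Hilbert-type matrix, which is the classical device for showing that the Rademacher–Menshov inequality is sharp, see [5, 6] for the matrix and its norm.

**Example 4.6.** Let $3\le n\le K$, $0\le\delta\le1/(4n)$, and $\rho:=e^\delta/2$, so that $b_k=e^{\delta k}$. Put $h_0:=0$ and $h_i:=(1-|i|/n)_+/i$ for integers $i\ne0$.

The Toeplitz matrix $(h_{k-i})$ has norm at most $\pi$, because its symbol is $\mathrm i$ times a Fejér mean of the function $\omega\mapsto\pi-\omega$ on $(0,2\pi)$. Multiplying its entries by $e^{\delta(k-i)}$ changes the norm by at most $\sum_{i=1}^{n-1}2\sinh(\delta i)/i\le4n\delta$. With $\gamma_*:=\gamma/(\pi+4n\delta)$, define

$$H_{ki}:=\begin{cases}0&k<n,\\ \gamma_*h_{k-i}&k\ge n,\end{cases}\qquad c_k:=\begin{cases}1&k<n,\\ \big(1-\gamma_*(\log n-2)\big)_+&k\ge n.\end{cases}$$

Deleting rows does not increase the norm, so the norm condition of Lemma 4.4 holds. For $k\ge n$, the estimate $(1-\rho^{-i}\xi)_+\le1-\xi$ gives

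$$\sum_{i=1}^Kh_{k-i}(1-\rho^{k-i}\xi)_+\ge\xi\sum_{i=1}^{n-1}h_i(1-\rho^i)\ge\xi(\log n-2).$$

Here, we used $\sum_{i=1}^{n-1}h_i\ge\log n-1$ and $\sum_{i\ge1}\rho^i/i=-\log(1-\rho)<1$. Thus, (13) holds as well.

### 4.3 The transition

**Theorem 4.7.** Let $\kappa_q>1$ satisfy $(\kappa_q-1)\log\log q\to2\pi\lambda$ as $q\to\infty$, where $\lambda\in[0,\infty)$. Then

$$\lim_{q\to\infty}R_{\rm irr}(q,\kappa_q)=\begin{cases}(1-\lambda)^{-2}&\text{if }\lambda<1,\\ \infty&\text{if }\lambda\ge1.\end{cases}$$

If $\lambda<1/\sqrt3$, then also

$$\limsup_{q\to\infty}R_{\rm path}(q,\kappa_q)\le\Big(1-\frac{\lambda}{\sqrt{1-2\lambda^2}}\Big)^{-2}.$$

*Proof.* Note that $\kappa_q\to1$. In (12), take $K:=\lceil\log_2q\rceil$. Then $n=1$ and $\Lambda\to\lambda$, which proves both upper bounds.

For the lower bound, use Example 4.6 with $K:=\lfloor\log_4q\rfloor-1$, $n:=\lceil K/\log K\rceil$, and $\delta:=0$. Lemma 4.4 gives

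$$\frac1{R_{\rm irr}(q,\kappa_q)}\le(1+\eta)\Big[\frac nK+\Big(1-\frac{\gamma(\log n-2)}{\pi}\Big)_+^2\Big].$$

Since $\eta\to0$, $n/K\to0$, and $\gamma\log n\to\pi\lambda$, the right-hand side tends to $(1-\lambda)_+^2$. ∎

For fixed $\kappa$, let $\vartheta^-_{\rm irr}(\kappa)$ and $\vartheta^+_{\rm irr}(\kappa)$ be the lower and upper limits of $\log R_{\rm irr}(q,\kappa)/\log q$ as $q\to\infty$. Define $\vartheta^\pm_{\rm path}(\kappa)$ in the same way.

**Theorem 4.8.**

(a) For every $\kappa>1$, all four exponents belong to $(0,\theta]$.

(b) As $\kappa\downarrow1$, we have

$$\vartheta^\pm_{\rm irr}(\kappa)=\exp\Big(-\frac{2\pi+o(1)}{\kappa-1}\Big),$$

and the lower and upper limits of $(\kappa-1)\log(1/\vartheta^\pm_{\rm path}(\kappa))$ lie in $[2\pi/\sqrt3,2\pi]$.

(c) As $\kappa\to\infty$, all four exponents are $1-\Theta(\kappa^{-1/2})$.

*Proof.* The upper bound $\theta$ follows from Lemma 4.2. For the lower bounds, let $K:=\lfloor\log_4q\rfloor-1$ with $q$ large.

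If $\gamma\le1$, use Example 4.6 with $n:=\lceil e^{3+\pi/\gamma}\rceil$ and $\delta:=\gamma/(4n)$. Then $\gamma_*(\log n-2)\ge1$, so $c_k=0$ for $k\ge n$. Lemma 4.4 gives $R_{\rm irr}\ge e^{2\delta(K-n)}/(2n)$. Hence,

$$\vartheta^-_{\rm irr}(\kappa)\ge\frac{\gamma}{4\lceil e^{3+\pi/\gamma}\rceil\log2}.$$

By monotonicity in $\kappa$, this proves (a). Since $\pi/\gamma=2\pi/(\kappa-1)+O(1)$ as $\kappa\downarrow1$, it also proves the lower bounds for the exponents in (b).

If $\gamma>2$, Example 4.5 gives $\vartheta^-_{\rm irr}(\kappa)\ge1-\log_2(1+2/\gamma)$. Together with $\theta=1-1/(1+\gamma)$, this proves (c).

Finally, fix $\lambda\in(0,1)$ for irrevocable paths, or $\lambda\in(0,1/\sqrt3)$ for general ones. For $\kappa$ close to one, choose $K:=\lfloor\exp(\pi\lambda/\varepsilon-19\pi)\rfloor$ in Lemma 4.3. Then $\Lambda\le\lambda$, so $\tilde\Lambda$ stays bounded away from one. By (12), the respective upper exponent is at most

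$$\frac2K\log_2\frac1{1-\tilde\Lambda}=O\big(e^{-2\pi\lambda/(\kappa-1)}\big).$$

Since $\lambda$ was arbitrary, (b) follows. ∎

## 5 Remarks on a weighted relaxation scheme

By (1), a single projection of $a$ onto $X$ has ratio at most $\kappa$. Theorem 4.8 therefore shows that even exact path-following can be polynomially worse than rounding once. The reason is the common parameter $t$: a pair which is nearly feasible at $a$ receives as much room as the most infeasible one.

This can be repaired by applying the scheme of [10] to the switching functions $u_l/\chi_l$ and $v_l/\chi_l$. For some $\delta>0$, we choose the weights

$$\chi_l:=\sqrt{\sigma_l(a)^2+\delta d^2/q},\qquad l\in\mathcal Q.$$

The relaxed feasible set becomes $X_\chi(t):=\{x\mid\sigma(x)\le t\chi\}$, and $a\in X_\chi(1)$.

**Theorem 5.1.** Let $1=t_0>t_1>\dots>0$ and $x^0=a$. Suppose that $x^{k+1}\in X_\chi(t_{k+1})$ and $f(x^{k+1})\le f(p^k)$ hold for all $k$, where $p^k$ is a projection of $x^k$ onto $X_\chi(t_{k+1})$. Then

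$$f(x^k)\le(1+\delta)\,\kappa f_{\min}\qquad\text{for all }k.$$

The factor $\kappa$ is optimal as $\delta\downarrow0$.

*Proof.* We have $\|p^k-x^k\|\le(t_k-t_{k+1})\|\chi\|$. By (1), summation gives $r(x^k)\le\|\chi\|=\sqrt{1+\delta}\,d$, and the bound follows.

For optimality, let $q=1$ and $f(u,v)=\frac12(u-\beta)^2+\frac\kappa2(v-1)^2$ with $1<\beta<\sqrt\kappa$. The KKT points $x^k=(\beta,\min\{1,t_k\chi_1\})$ satisfy the assumptions. If $t_k\to0$, their ratio tends to $\kappa/\beta^2$, and $\beta$ can be arbitrarily close to one. ∎

## 6 Final remarks

For strongly convex objectives, the warm-started Kanzow–Schwartz method has a global guarantee which its stationarity theory does not reveal. The guarantee is sublinear in $q$, and its exponent is known exactly. Along continuous paths, the ratio stays bounded until $\kappa-1$ reaches the order $1/\log\log q$. Weighting the constraints by their initial violation gives a ratio arbitrarily close to $\kappa$.

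These are worst-case results for problems without further constraints, and they make no prediction about typical instances. A KKT path need not exist down to $t=0$, since the tracked minimizer may disappear. Runs with such jumps are covered by Theorem 3.3, but not by Section 4. For paths which revoke decisions, we have only shown that the critical value of $(\kappa-1)\log\log q$ lies between $2\pi/\sqrt3$ and $2\pi$. Its exact value is open, as are the corresponding ratios for the schemes of Scholtes and of Steffensen and Ulbrich.

## References

[1] J. R. Angelos, C. C. Cowen, and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 170:117–135, 1992.

[2] H. Brezis and T. Gallouet. Nonlinear Schrödinger evolution equations. *Nonlinear Anal.*, 4:677–681, 1980.

[3] S. Chobanyan, S. Levental, and H. Salehi. On the constant in Meńshov–Rademacher inequality. *J. Inequal. Appl.*, Article 68969, 2006.

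[4] C. Clason, A. Rund, and K. Kunisch. Nonconvex penalization of switching control of partial differential equations. *Systems Control Lett.*, 106:1–8, 2017.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[6] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

[7] W. W. Hager. Lipschitz continuity for constrained processes. *SIAM J. Control Optim.*, 17:321–338, 1979.

[8] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In *Proc. ICML*, 2016.

[9] T. Hoheisel, C. Kanzow, and A. Schwartz. Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. *Math. Program.*, 137:257–288, 2013.

[10] C. Kanzow, P. Mehlitz, and D. Steck. Relaxation schemes for mathematical programs with switching constraints. arXiv:1809.02388, 2018.

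[11] C. Kanzow and A. Schwartz. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM J. Optim.*, 23:770–798, 2013.

[12] C. Kanzow and A. Schwartz. The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. *Math. Oper. Res.*, 40:253–275, 2015.

[13] S. Lämmel and V. Shikhman. Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757, 2026.

[14] P. Mehlitz. Stationarity conditions and constraint qualifications for mathematical programs with switching constraints. *Math. Program.*, 181:149–186, 2020.

[15] H. Mobahi and J. W. Fisher III. A theoretical analysis of optimization by Gaussian continuation. In *Proc. AAAI*, 2015.

[16] A. Nurkanović, A. Pozharskiy, and M. Diehl. Solving mathematical programs with complementarity constraints arising in nonsmooth optimal control. arXiv:2312.11022, 2023.

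[17] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255, 1994.

[18] S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.*, 11:918–936, 2001.

[19] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.
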